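# Convex Underestimation by Nonseparable Perturbation: Every Bounded Monotone Field on a Box Is Dominated by a Convex Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** An αBB underestimator of a function $f$ on a box in $\mathbb R^n$ has the form $f-q$, where $q\ge0$ and $-\nabla^2q$ dominates a given positive semidefinite bound on the negative curvature of $f$. The spline αBB method uses a separable $q$, and therefore charges a whole slab of the box for its worst cell. We show that the second order condition on $q$ can be replaced by a first order condition on a vector field. For every bounded monotone field $V$ on a box there is a convex function $u$ such that $\nabla u-V$ is monotone and each component of $\nabla u$ has at most $n$ times the range of the corresponding component of $V$. The factor $n$ is sharp. For nonnegative α values on a uniform grid, this bounds the separation distance by a longest path computation instead of by slab maxima. If the cells independently have $\alpha=1$ with probability $\delta$ and $\alpha=0$ otherwise, then for fixed $n$ and fine grids the least separation distance has expectation of order $\delta^{1/n}$. For $n\ge2$, separable perturbations gain nothing over classical αBB in this limit. The theorem also shows that a locally Lipschitz function on an open convex subset of $\mathbb R^n$ is a difference of convex functions exactly when its gradient is almost everywhere a difference of monotone maps.

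**Key words:** αBB, Convex underestimator, DC function, Global optimization, Monotone operator

## 1. Introduction

This paper asks how tight a convex underestimator can be when it is obtained by subtracting a perturbation that depends only on local curvature bounds. Let $f$ be a $C^2$ function on a box, scaled to be $\mathbf x=[0,1]^n$. Suppose that $\nabla^2f(x)\succeq-A(x)$, where $A(x)\succeq0$. If

$$q\ge0\quad\text{and}\quad-\nabla^2q\succeq A\quad\text{on }\mathbf x,\tag{1}$$

then $\phi:=f-q$ is a convex underestimator of $f$, with separation distance $\max q$.

The classical αBB method (Maranas and Floudas, 1994; Adjiman et al., 1998) takes a constant $A=2\operatorname{diag}(\alpha)$ and a quadratic $q$. Meyer and Floudas (2005) compute an α vector on each cell of a partition and take $q$ to be a sum of univariate splines. Because this $q$ is separable, its curvature in $x_i$ must match the largest $\alpha_i$ in an entire slab of cells. They observed much larger gains for univariate terms than for bivariate ones. Other refinements use separable exponential perturbations (Akrotirianakis and Floudas, 2004) or constant nondiagonal Hessians (Skjäl et al., 2012). Gounaris and Floudas (2008) use values of $f$ as well as its curvature, and so leave the framework (1).

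In one variable, (1) is solved by integrating twice. In several variables the first integration has a natural analogue: find a vector field $V$ whose symmetrized Jacobian dominates $A$. Such a field is monotone, and it can be built by sweeping along the axes. The difficulty is the second integration, because $V$ need not be a gradient. Taking slab maxima is one way to force it to be one.

The main result, Theorem 2.1, is that this precaution is unnecessary. Any bounded monotone field on the box can be replaced by a gradient with at least the same symmetrized Jacobian, at the price of multiplying the range of each component by $n$. No regularity of the field is required, and the factor cannot be improved. There are three groups of consequences.

* For nonnegative α values on a uniform grid, the least separation distance is bounded by the values of $n$ longest path problems (Theorem 5.1).
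* For scalar α values, the loss due to separability is determined up to constants depending on $n$. With $N$ cells per axis, its worst case is of order $N^{1-1/n}$ when perturbations are measured by the range of their slopes. For independent, identically distributed values, the expected least separation distance on fine grids lies between two norms of exponent $n$. For $n\ge2$, separable perturbations pay the supremum norm (Theorems 6.2 and 6.3).
* In $\mathbb R^n$, differences of convex (DC) functions are characterized by having gradients that are differences of monotone maps. The singular sets of every monotone operator can be covered by countably many DC surfaces (Theorems 8.1 and 8.2).

The hypothesis $A\succeq0$ is essential, as Section 4.3 shows. The comparisons are between perturbations satisfying (1), and not with the convex envelope of a particular $f$.

The closest results we know in convex analysis concern singular sets. Zajíček (1979) covered those of a convex function by DC surfaces. For general monotone operators the known covers were by Lipschitz surfaces (Zajíček, 1978; Alberti and Ambrosio, 1999). Veselý (1986) refined them and obtained DC curves in the plane. The decomposition of Asplund (1970) goes in the opposite direction to ours, extracting a gradient that is dominated by the operator. We know of no earlier proof of Theorem 2.1, or of Theorems 8.1 and 8.2 in all dimensions.

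The proof adapts an idea from Kähler geometry. Xiao (2015) and Popovici (2016) establish positivity of a difference of two cohomology classes by solving a Monge–Ampère equation and comparing a volume with a mixed volume. The factor $n$ also appears in Popovici's criterion. Here the field to be dominated has no potential, and the comparison survives because the cofactor matrix of a Hessian is symmetric. We also use envelope and translation arguments of the kind introduced by Bedford and Taylor (1976), and the vanishing discount device of periodic homogenization (Evans, 1992).

Section 2 states the main theorem and Section 3 interprets it. Section 4 contains its proof. The path bound is derived in Section 5 and compared with the spline in Section 6. Section 7 treats computation, and Section 8 gives the consequences in convex analysis.

## 2. Perturbations and Monotone Fields

For a vector field $V$ with Jacobian $DV$, write $\nabla^sV:=\frac12(DV+DV^T)$. Inequalities involving derivatives are understood in the sense of distributions on the interior of the domain. We write $X:Y:=\operatorname{tr}(X^TY)$ and $|X|^2:=X:X$.

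A bounded measurable field $V$ on $\mathbf x$ is *monotone* if $\nabla^sV\succeq0$. By mollification, this is equivalent to

$$\langle V(x)-V(y),x-y\rangle\ge0$$

for all $x,y$ outside a null set. The *range* of a field is

$$s(V):=\sum_{i=1}^n(\operatorname{ess\,sup}V_i-\operatorname{ess\,inf}V_i).$$

Let $A\succeq0$ be bounded and measurable. A continuous $q$ satisfying (1) is called *admissible*. Define

$$d(A):=\inf\{\max q:\ q\text{ admissible}\},$$

$$S(A):=\inf\{s(\nabla q):\ q\text{ admissible}\},$$

$$S_{\rm mon}(A):=\inf\{s(V):\ \nabla^sV\succeq A\}.$$

Adding an affine function to $q$ lets us center the range of every $\partial_iq$ at zero and make $\min q=0$. Hence

$$d(A)\le\tfrac12S(A).\tag{2}$$

Conversely, an admissible $q$ is concave and nonnegative, so

$$|\partial_iq|\le\theta^{-1}\max q\quad\text{on }[\theta,1-\theta]^n.\tag{3}$$

Thus the separation distance controls the slopes away from the boundary.

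THEOREM 2.1. *Let $V$ be a monotone field on $\mathbf x$ with $0\le V_i\le k_i$ for $i=1,\dots,n$. There is a convex function $u$ on $\mathbf x$ such that*

$$\nabla^2u\succeq\nabla^sV\quad\text{and}\quad0\le\partial_iu\le nk_i,\quad i=1,\dots,n.$$

*Consequently, for every bounded measurable $A\succeq0$,*

$$S_{\rm mon}(A)\le S(A)\le n\,S_{\rm mon}(A).\tag{4}$$

*The factor $n$ in (4) is the best possible, even for smooth diagonal $A$.*

The first inequality in (4) follows by taking $V=-\nabla q$. The second follows from the first assertion by translating $V$ and taking $q=\max u-u$.

## 3. Geometric Interpretation

Divide $\mathbf x$ into $N^n$ cells of side $h=1/N$. By *cell data* we mean a vector $\alpha(c)\ge0$ for each cell $c$, with $A=2\operatorname{diag}(\alpha(c))$ on $c$. The data are *scalar* if the $n$ components agree on every cell.

Let $\bar\alpha_i(t)$ be the largest $\alpha_i(c)$ in the slab of cells meeting $\{x_i=t\}$. A separable admissible $q=\sum_iq_i(x_i)$ must satisfy $-q_i''\ge2\bar\alpha_i$. The spline of Meyer and Floudas attains equality. In the present language it is the field

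$$V_i(x)=2\int_0^{x_i}\bar\alpha_i(t)\,dt,$$

whose Jacobian is diagonal. A general monotone field may also shear and rotate. It can expand quickly where α is large without doing so across the whole slab.

*Illustration 1:* Let $n=2$, and let $g$ be a sawtooth function with slopes $\pm1$ and a very short period. Put

$$V(x)=x+g(x_1+x_2)\,(1,-1).$$

Then $\nabla^sV$ alternates between $\operatorname{diag}(2,0)$ and $\operatorname{diag}(0,2)$ on thin diagonal strips, while $s(V)$ is close to 2. The oscillating part of $V$ is divergence free. Discarding it leaves the gradient field $x$, which does not dominate $V$. The gradient field $2x$ does, with range 4. Section 4.3 develops this example into the proof of sharpness.

## 4. Proof of the Domination Theorem

We first treat periodic fields, for which there are no boundary terms. The box is then reduced to that case by reflection. Sharpness is proved last.

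### 4.1. PERIODIC FIELDS

Here *periodic* means of period 2 in every variable, and $\langle\cdot\rangle$ denotes the mean over a period cell. We use the standard fact that the determinant is a null Lagrangian (Ball, 1977): for a constant matrix $F$ and a periodic Lipschitz field $Z$,

$$\langle\det(F+DZ)\rangle=\det F.\tag{5}$$

Throughout this subsection $K$ is a constant positive definite matrix, $W$ is a smooth periodic field, and

$$A:=K+\nabla^sW\succeq0.$$

Choose $T$ with $A\preceq TK$, and fix $\varepsilon>0$. A continuous function $\varphi$ on an open set is a *subsolution* if

$$\nabla^2\varphi\succeq A+\varepsilon\varphi K.\tag{6}$$

This property is local and is preserved under locally uniform limits.

LEMMA 4.1. *The maximum of two subsolutions is a subsolution.*

*Proof.* On a relatively compact subset, mollifying a subsolution and subtracting a small constant gives smooth subsolutions that converge to it uniformly. We may therefore assume that the two subsolutions $\varphi_1,\varphi_2$ are smooth. For $\beta>0$ put

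$$g=\frac1\beta\log\frac{e^{\beta\varphi_1}+e^{\beta\varphi_2}}2,\qquad p_i=\frac{e^{\beta\varphi_i}}{e^{\beta\varphi_1}+e^{\beta\varphi_2}}.$$

Differentiation gives $\nabla^2g\succeq\sum_ip_i\nabla^2\varphi_i$. Also $g\le\sum_ip_i\varphi_i$, since $-\sum_ip_i\log p_i\le\log2$. Thus $g$ satisfies (6). Now let $\beta\to\infty$. □

LEMMA 4.2. *There is a largest periodic subsolution $\psi$. Its mean is negative, and its Lipschitz constant is bounded independently of $\varepsilon$. Its gradient is Lipschitz.*

*Proof.* The constant $-T/\varepsilon$ is a subsolution. Consider the family of periodic subsolutions $\varphi\ge-T/\varepsilon$. They satisfy $\nabla^2\varphi\succeq-TK$, so periodicity gives $|\partial_i\varphi|\le2TK_{ii}$. Taking means in (6) gives $\varepsilon\langle\varphi\rangle\le-1$. The family is therefore compact in the uniform norm. Let $\psi$ be a member with the largest mean. If $\varphi$ is any periodic subsolution, then $\max(\varphi,\psi)$ belongs to the family by Lemma 4.1. Hence $\varphi\le\psi$.

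Since $A$ is smooth and periodic, there is a constant $C$ such that

$$\tfrac12\big(A(x+z)+A(x-z)\big)\succeq A(x)-C|z|^2K\quad\text{for all }x,z.$$

It follows that

$$x\mapsto\tfrac12\big(\psi(x+z)+\psi(x-z)\big)-C|z|^2/\varepsilon$$

is a periodic subsolution, and so is at most $\psi$. Therefore $\nabla^2\psi\preceq(2C/\varepsilon)I$. Together with $\nabla^2\psi\succeq-TK$, this shows that $\nabla\psi$ is Lipschitz. □

LEMMA 4.3. *The matrix $H:=\nabla^2\psi-A-\varepsilon\psi K$ is positive semidefinite and singular almost everywhere.*

*Proof.* Semidefiniteness is (6). By Rademacher's theorem, $\psi$ has a second order Taylor polynomial $p$ at almost every point $x_0$. Suppose that $H(x_0)\succeq3\delta I$ at such a point, with $\delta>0$. For small $r$, the function

$$g(x)=p(x)-\delta|x-x_0|^2+\delta r^2/2$$

is a subsolution on the ball of radius $2r$ about $x_0$. It is smaller than $\psi$ on the sphere of radius $r$, and larger than $\psi$ at $x_0$. Replace $\psi$ by $\max(\psi,g)$ on the ball of radius $r$, and repeat the change periodically. By Lemma 4.1 the result is a periodic subsolution, which contradicts the maximality of $\psi$. □

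PROPOSITION 4.4. *There is a continuous periodic function $\varphi$ with $nK+\nabla^2\varphi\succeq A$.*

*Proof.* Put $t:=\max(-\varepsilon\psi)>0$. By Lemma 4.2, $0\le t+\varepsilon\psi\le C'\varepsilon$, where $C'$ does not depend on $\varepsilon$. Define

$$U:=tK+\nabla^2\psi=H+B,\qquad B:=A+(t+\varepsilon\psi)K.$$

Then $U\succeq B\succeq A\succeq0$, so the cofactor matrix $\operatorname{cof}U$ is symmetric and positive semidefinite. We claim that

$$\det U\le\operatorname{cof}U:B\quad\text{almost everywhere.}\tag{7}$$

If $U$ is singular, the left side is zero and the right side is nonnegative. Otherwise

$$U^{-1/2}BU^{-1/2}=I-U^{-1/2}HU^{-1/2}$$

is positive semidefinite, and by Lemma 4.3 it has the eigenvalue 1. Hence $U^{-1}:B\ge1$, which is (7).

Now $B\preceq(1+C'\varepsilon)K+\nabla^sW$. Because $\operatorname{cof}U$ is symmetric, we may replace $\nabla^sW$ by $DW$ in the scalar product, and obtain

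$$\det U\le\operatorname{cof}U:\big((1+C'\varepsilon)K+DW\big).\tag{8}$$

For every real $\tau$, Equation (5) with $Z=\nabla\psi+\tau W$ gives

$$\Big\langle\det\Big(U+\tau\big((1+C'\varepsilon)K+DW\big)\Big)\Big\rangle=\big(t+\tau(1+C'\varepsilon)\big)^n\det K.$$

The coefficients of $\tau^0$ and $\tau^1$ are the means of the two sides of (8). Thus $t^n\le n(1+C'\varepsilon)t^{n-1}$, that is, $t\le n(1+C'\varepsilon)$. Consequently

$$n(1+C'\varepsilon)K+\nabla^2\psi\succeq U\succeq A.$$

The functions $\psi-\psi(0)$ are uniformly Lipschitz. Any uniform limit point as $\varepsilon\to0$ is the required $\varphi$. □

### 4.2. REFLECTION OF THE BOX

*Proof of the first assertion of Theorem 2.1.* The assertion is stable under $L^1$ convergence of $V$ and convergence of the $k_i$, because the functions $u-u(0)$ are uniformly Lipschitz. Let $\rho_\delta$ be a mollifier of radius less than $\delta$, and let $\mathbf 1=(1,\dots,1)$. The fields

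$$x\mapsto(V*\rho_\delta)\big((1-2\delta)x+\delta\mathbf 1\big)$$

are smooth and monotone on $\mathbf x$, obey the same bounds as $V$, and converge to $V$ in $L^1$. We may thus assume that $V$ is smooth on $\mathbf x$ and that all $k_i>0$.

Let $K=\operatorname{diag}(k_1,\dots,k_n)$ and $W(x)=V(x)-Kx$ on $\mathbf x$. Let $R_i$ be the reflection that changes the sign of the $i$th coordinate. Extend $W$ to $\mathbb R^n$ by periodicity and the rules $W(R_ix)=R_iW(x)$.

Inside each unit cube, $K+\nabla^sW$ is a reflected copy of $\nabla^sV$ and is positive semidefinite. Across a face normal to the $i$th axis, only $W_i$ jumps. The jump is $2V_i\ge0$ at $x_i=0$, and $2(k_i-V_i)\ge0$ at $x_i=1$. Hence $K+\nabla^sW\succeq0$ on all of $\mathbb R^n$. Convolution with a radial mollifier preserves this inequality and the symmetries. By one more passage to the limit, we may assume that the periodic field $W$ is smooth.

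Take $\varphi$ from Proposition 4.4. Its defining inequality is invariant under the reflections, so after averaging we may assume that $\varphi$ is even in each variable. Put

$$u(x)=\tfrac n2x^TKx+\varphi(x).$$

Then $\nabla^2u\succeq K+\nabla^sW\succeq0$. The convex function $u$ is even about $x_i=0$, so $\partial_iu\ge0$ for $x_i>0$. The convex function $u-nk_ix_i$ is even about $x_i=1$, so $\partial_iu\le nk_i$ for $x_i<1$. □

### 4.3. SHARPNESS OF THE FACTOR

The construction superposes the strips of Illustration 1 on successively finer scales, in the manner of convex integration.

PROPOSITION 4.5. *For every $\varepsilon\in(0,1)$ there is a smooth diagonal $A\succeq0$ with*

$$S_{\rm mon}(A)\le n(1+3\varepsilon)\quad\text{and}\quad S(A)\ge\frac{n^2-\varepsilon}{1+\varepsilon}.$$

*Proof.* Consider the pairs $(W,A)$ of smooth fields on $\mathbf x$ such that

* $W$ is divergence free, has compact support in the interior of $\mathbf x$, and satisfies $\max|W|<\varepsilon$;
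* $A=\operatorname{diag}(a_1,\dots,a_n)\succeq0$ has trace $n$, and $\max|I+\nabla^sW-A|<\varepsilon$.

The pair $(0,I)$ qualifies. Let $\beta$ be the supremum of $\int|A|^2$ over all such pairs. We show that $\beta=n^2$.

Fix a pair, indices $i\ne j$, and a smooth cutoff $0\le\chi\le1$ supported in the interior of $\mathbf x$. Put $b=\chi a_ia_j/n$, so that $0\le b\le\min(a_i,a_j)$. Define

$$\zeta=-m^{-2}b\cos\big(m(x_i+x_j)\big),\qquad Z=(\partial_j\zeta)e_i-(\partial_i\zeta)e_j.$$

The field $Z$ is divergence free. As $m\to\infty$, we have $Z=O(1/m)$ and $\nabla^sZ=G+O(1/m)$ uniformly, where

$$G=b\cos\big(m(x_i+x_j)\big)\,(e_ie_i^T-e_je_j^T).$$

Hence $(W+Z,A+G)$ qualifies for large $m$. By the Riemann–Lebesgue lemma, $\int|A+G|^2\to\int|A|^2+\int b^2$. Letting $\chi$ increase to 1 gives

$$\int(a_ia_j/n)^2\le\beta-\int|A|^2.$$

Along a maximizing sequence, all the products $a_ia_j$ therefore tend to zero in $L^2$. Since $|A|^2=n^2-\sum_{i\ne j}a_ia_j$, it follows that $\beta=n^2$.

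Choose a pair with $\int|A|^2\ge n^2-\varepsilon$, and let $V=(1+\varepsilon)x+W$. Then $\nabla^sV\succeq A$ and $s(V)\le n(1+3\varepsilon)$, which is the first bound.

Let $u$ be Lipschitz with $\nabla^2u\succeq A$. Its Hessian is a finite measure on the open cube, and

$$\int\nabla^sW:\nabla^2u=\int u\,\Delta(\operatorname{div}W)=0.$$

Also $\int\Delta u\le s(\nabla u)$. Hence

$$(1+\varepsilon)\,s(\nabla u)\ge\int\nabla^sV:\nabla^2u\ge\int A:A\ge n^2-\varepsilon.\qquad\square$$

This completes the proof of Theorem 2.1. The same example rules out any version of (4) for α values of both signs when $n\ge2$. Indeed, $A':=A-(1+\varepsilon)I\preceq\nabla^sW$ has $S_{\rm mon}(A')\le2n\varepsilon$. On the other hand, $S(A')\ge S(A)-n(1+\varepsilon)\ge n^2-n-o(1)$ as $\varepsilon\to0$.

## 5. A Path Bound for the Perturbation

We now construct monotone fields from cell data. Give each grid edge parallel to the $j$th axis a *weight*, equal to the largest $\alpha_j(c)$ among the cells containing it.

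A *$j$-path* is a path along grid edges on which $x_j$ never decreases. Fix $\lambda\ge0$. Each step in direction $j$ gains $h$ times the weight of its edge, and each transverse step loses $\lambda h$. Let $P_j(\lambda)$ be the largest total gain of a $j$-path, the empty path included.

THEOREM 5.1. *For nonnegative cell data on a uniform grid and every $\lambda\ge0$,*

$$d(A)\le\tfrac12S(A)\le n\sum_{j=1}^n\big(P_j(\lambda)+(n-1)\lambda\big).\tag{9}$$

*Proof.* For a grid node $z$, let $w_j(z)$ be the largest gain of a $j$-path ending at $z$. Then $0\le w_j\le P_j(\lambda)$. Extending a path by one step shows that $w_j$ increases along each edge in direction $j$ by at least $h$ times its weight. It also shows that $w_j$ changes by at most $\lambda h$ along each transverse edge.

Extend $w_j$ multilinearly to each cell. On a cell $c$, each partial derivative is a convex combination of difference quotients along edges of $c$. Hence $\partial_jw_j\ge\alpha_j(c)$, and $|\partial_iw_j|\le\lambda$ for $i\ne j$. Define the Lipschitz field

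$$V_j(x):=2\big(w_j(x)+(n-1)\lambda x_j\big).$$

The matrix $\nabla^sV-A$ has diagonal entries at least $2(n-1)\lambda$, and other entries at most $2\lambda$ in absolute value. It is positive semidefinite by Gerschgorin's theorem. Since $s(V)\le2\sum_j(P_j(\lambda)+(n-1)\lambda)$, the result follows from (2) and (4). □

At $\lambda=0$ a path may move freely to the worst cell of every slab, so $P_j(0)=\int_0^1\bar\alpha_j$. This is the quantity that the spline pays. For $\lambda>0$, nonconvex cells contribute together only when a short path joins them. The bound (9) is an upper bound, and we do not claim that it is tight for every array of data.

*Illustration 2:* Let $n=2$ and $N=m^2$, with $m\ge3$. Take scalar data equal to 1 on the cells with labels $(am+b+1,\ bm+a+1)$ for $0\le a,b<m$, and equal to 0 elsewhere. Each slab contains one marked cell. The spline therefore coincides with the classical perturbation and has separation distance $1/2$.

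The labels of distinct marked cells are at $\ell_1$ distance at least $m+1$. A path that uses $r$ edges of weight 1 thus takes at least $(r-1)m-N$ transverse steps. With $\lambda=1/m$ this gives $P_j(\lambda)\le(m+1)/m^2$, and (9) yields $d(A)\le10/\sqrt N$.

## 6. Comparison with the α Spline

Let $d_{\rm sep}$ and $S_{\rm sep}$ be defined as $d$ and $S$, with $q$ required to be separable. Integrating $-q_i''\ge2\bar\alpha_i$ gives

$$S_{\rm sep}(A)=2\sum_{i=1}^n\int_0^1\bar\alpha_i(t)\,dt,\qquad d_{\rm sep}(A)\ge\sum_{i=1}^n\int_0^1\min(t,1-t)\,\bar\alpha_i(t)\,dt.\tag{10}$$

For the second formula, compare $q$ at the center of $\mathbf x$ with its mean at two opposite vertices. Lower bounds for arbitrary perturbations come from Alexandrov's classical gradient image argument.

LEMMA 6.1. *Let $A\succeq0$ be bounded and measurable, and let $\mathbf x'=[\frac14,\frac34]^n$. Then*

$$S(A)\ge n\Big(\int_{\mathbf x}\det A\Big)^{1/n},\qquad d(A)\ge\frac18\Big(\int_{\mathbf x'}\det A\Big)^{1/n}.$$

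*Proof.* For a smooth concave $q$, the volume of the image of a box under $\nabla q$ is the integral of $\det(-\nabla^2q)$ over that box. Mollifying an admissible $q$ therefore shows that the product of the ranges of the $\partial_iq$ on a box is at least the integral of $\det A$ over it. On $\mathbf x$, apply the inequality of arithmetic and geometric means. On $\mathbf x'$, each range is at most $8\max q$ by (3). □

### 6.1. INDEPENDENT CURVATURE BOUNDS

THEOREM 6.2. *Let scalar cell data be independent copies of a random variable $\xi\ge0$.*

*(a) For every $N$,*

$$\mathbb E\,d(A)\le\tfrac12\mathbb E\,S(A)\le33n^3\int_0^\infty\mathbb P(\xi>t)^{1/n}dt.$$

*(b) As $N\to\infty$, $\liminf\mathbb E\,d(A)\ge\frac18(\mathbb E\,\xi^n)^{1/n}$.*

*(c) If $n\ge2$, then $\liminf\mathbb E\,d_{\rm sep}(A)\ge\frac n4\operatorname{ess\,sup}\xi$ as $N\to\infty$.*

The right side of (c) is the classical αBB separation distance for $\alpha=\operatorname{ess\,sup}\xi$. If $\xi$ is 1 with probability $\delta$ and 0 otherwise, both (a) and (b) are of order $\delta^{1/n}$. The integral in (a) is familiar from greedy lattice paths (Martin, 2002), and the path estimate below is of the same kind.

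*Proof.* (a) First let $\xi$ be such a zero–one variable, with $\delta>0$, and call the cells of value 1 marked. Put $\lambda=6e\delta^{1/n}$. We show that $\mathbb ES(A)\le4n^3\lambda$. If $\lambda>1$, this follows from the classical perturbation, which gives $S(A)\le2n$. Assume $\lambda\le1$.

Suppose that a $j$-path uses $m\ge1$ edges of weight 1. Choose a marked cell containing each. These cells lie in different slabs. Let their labels, in order, be $c_1,\dots,c_m\in\mathbb Z^n$, and put $L=\sum_k\|c_{k+1}-c_k\|_1$. The path has at least $L-N-(n-1)m$ transverse steps, so its gain is at most $h(\lambda N+nm-\lambda L)$. Therefore

$$NP_j(\lambda)\le\lambda N+\log Y,\qquad Y:=1+\sum e^{nm-\lambda L},$$

where the sum runs over all nonempty sequences of distinct marked cells.

We have $\sum_{z\in\mathbb Z^n}e^{-\lambda\|z\|_1}\le(3/\lambda)^n$ and $e^n\delta(3/\lambda)^n=2^{-n}$. By independence,

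$$\mathbb EY\le1+N^n\sum_{m\ge1}(e^n\delta)^m(3/\lambda)^{n(m-1)}\le1+2(\lambda N/6)^n\le e^{n\lambda N}.$$

Jensen's inequality gives $\mathbb EP_j(\lambda)\le(n+1)\lambda$. By (9), $\mathbb ES(A)\le4n^3\lambda\le66n^3\delta^{1/n}$.

For general data, write $\alpha=\int_0^\infty\mathbf 1_{\{\alpha>t\}}\,dt$. For each realization this is a finite nonnegative combination of zero–one arrays. Since $S$ is subadditive and positively homogeneous, (a) follows.

(b) The integral of $\det A$ over $\mathbf x'$ is the mean of $\alpha^n$ over $\mathbf x'$. It tends in probability to $\mathbb E\xi^n$, finite or not. Apply Lemma 6.1 and Fatou's lemma.

(c) Each slab contains $N^{n-1}$ independent values, so its expected maximum tends to $\operatorname{ess\,sup}\xi$. Apply (10). □

### 6.2. THE WORST CASE

THEOREM 6.3. *For all nonnegative scalar cell data on the uniform grid,*

$$S_{\rm sep}(A)\le N^{1-1/n}S(A).$$

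*For every $n$ and $N$ there are nonzero such data with $S_{\rm sep}(A)\ge N^{1-1/n}S(A)/(66n^2)$.*

*Proof.* Hölder's inequality, applied to the $N$ slab maxima, gives

$$\int_0^1\bar\alpha_i\le hN^{1-1/n}\Big(\sum_c\alpha(c)^n\Big)^{1/n}=N^{1-1/n}\|\alpha\|_{L^n}.$$

Lemma 6.1 gives $S(A)\ge2n\|\alpha\|_{L^n}$. With (10), this proves the first claim.

For the second, mark cells independently with probability $N^{1-n}$. Each slab contains a marked cell with probability at least $1-1/e$, so $\mathbb ES_{\rm sep}(A)>n$. Theorem 6.2 gives $\mathbb ES(A)\le66n^3N^{1/n-1}$. Hence $S_{\rm sep}(A)-N^{1-1/n}S(A)/(66n^2)$ has positive expectation, and it is positive for some realization. □

In slope range, then, the spline is optimal for one variable and can lose a factor of order $\sqrt N$ for two.

## 7. Implementation

Given the edge weights, each $w_j$ is computed one grid layer at a time. One advances along direction $j$, and then makes a forward and a backward pass along each transverse axis. For fixed $n$ and $\lambda$, the bound (9) thus costs $O(N^n)$ operations. The proof of Theorem 2.1 gives no formula for the perturbation itself, but a spline of comparable quality can be found by convex programming.

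PROPOSITION 7.1. *Fix $n$. For nonnegative cell data on the uniform grid, there is a semidefinite program of size $O(N^{2n})$ whose optimal value is at most $C_nS(A)$, where $C_n$ depends only on $n$. Every feasible point of value $\sigma$ yields an admissible $C^1$ tensor product quadratic spline $q$ with $\max q\le\sigma/2$.*

*Proof.* The variables are the B-spline coefficients of a tensor product quadratic spline $v$ with knots at the multiples of $N^{-2}$. On a knot cell, each first or second derivative of $v$ is a convex combination of boundedly many corresponding difference quotients of nearby coefficients.

For each knot cell, form every symmetric matrix obtained by choosing one of these quotients for each Hessian entry, and require it to dominate the value of $A$ on that cell. These linear matrix inequalities imply $\nabla^2v\succeq A$. Minimize the sum over $i$ of the ranges of the first difference quotients in direction $i$. This objective bounds $s(\nabla v)$. Adding an affine function to $-v$, as in (2), gives $q$.

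To bound the optimal value, let $-u$ be admissible with $s:=s(\nabla u)<\infty$. Extend $u$ to $\mathbb R^n$ as the supremum of its tangent planes, which preserves the slope bounds. Let $\rho$ be a product of even mollifiers, scaled to have support in $[-h/2,h/2]^n$. When $\rho$ is centered at a point of a data cell, at least $2^{-n}$ of its mass lies in that cell. Hence $\tilde u:=2^nu*\rho$ satisfies $\nabla^2\tilde u\succeq A$ on every closed cell.

The third derivatives of $\tilde u$ are $O(N^2s)$. Its second difference quotients at spacing $N^{-2}$ therefore differ from nearby second derivatives by $O(s)$. Take as coefficients the values of $\tilde u+C s|x|^2$ at the centers of the B-splines, with $C$ large enough in terms of $n$. This is a feasible point of value $O(s)$. □

## 8. DC Functions and Monotone Operators

We use the standard facts that a pointwise monotone map on an open subset of $\mathbb R^n$ is locally bounded and almost everywhere continuous (Alberti and Ambrosio, 1999). After scaling and translation, Theorem 2.1 applies to such a map on any closed cube in its domain.

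THEOREM 8.1. *A locally Lipschitz function $f$ on an open convex set $\Omega\subset\mathbb R^n$ is a difference of two convex functions if and only if $\nabla f=V^1-V^2$ almost everywhere for two monotone maps $V^1,V^2:\Omega\to\mathbb R^n$.*

*Proof.* If $f$ is DC, take selections of the two subdifferentials. Conversely, on a closed cube in $\Omega$, Theorem 2.1 gives a convex $u$ with $\nabla^2u\succeq\nabla^sV^2$. Then $\nabla^2(f+u)\succeq\nabla^sV^1\succeq0$, so $f=(f+u)-u$ is DC on the cube. A function that is locally DC on an open convex subset of $\mathbb R^n$ is DC there (Hartman, 1959). □

For a set-valued monotone operator $T$ on $\mathbb R^n$, let $\Sigma^k(T)$ be the set of points $x$ at which the affine hull of $T(x)$ has dimension at least $k$. A *DC surface* of dimension $n-k$ is, in suitable linear coordinates, the graph of a map $\mathbb R^{n-k}\to\mathbb R^k$ with DC components. Zajíček (1979) proved that, for a convex function $u$ on $\mathbb R^n$, the set $\Sigma^k(\partial u)$ is covered by countably many such surfaces.

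THEOREM 8.2. *For every monotone operator $T$ on $\mathbb R^n$ and $1\le k<n$, the set $\Sigma^k(T)$ is covered by countably many DC surfaces of dimension $n-k$.*

*Proof.* Let $Q=[-r,r]^n$ for an integer $r\ge1$. By taking a countable union, it suffices to treat the operator $T(\cdot)\cap Q$ and points in the interior of $Q$. We therefore assume that $T$ has values in $Q$.

By the theorem of Debrunner and Flor (1964), a monotone operator with values in a compact convex set extends monotonically to any further point, with a value in that set. By Zorn's lemma, $T$ extends to all of $\mathbb R^n$ with values in $Q$. Let $V$ be a selection of the extension. Theorem 2.1 gives a Lipschitz convex $u$ such that $\nabla u-V$ is monotone on $Q$ outside a null set. Extend $u$ convexly to $\mathbb R^n$.

Let $x$ be interior to $Q$, let $p,p'\in T(x)$, and let $v$ be a unit vector orthogonal to $\partial u(x)-\partial u(x)$. Choose $z\to0$ with $z/|z|\to v$, such that $x\pm z$ avoid the null set. Then

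$$\langle\nabla u(x+z)-\nabla u(x-z),z\rangle\ge\langle V(x+z)-V(x-z),z\rangle\ge\langle p-p',z\rangle.$$

All limit points of $\nabla u(x\pm z)$ lie in $\partial u(x)$. Dividing by $|z|$ and passing to the limit gives $\langle p-p',v\rangle\le0$. Exchanging $p$ and $p'$ gives equality. Thus $\dim T(x)\le\dim\partial u(x)$, and Zajíček's theorem applies. □

## 9. Conclusion

For positive semidefinite curvature bounds on a box, requiring a monotone field to be a gradient costs at most a factor $n$ in slope range, and this factor is sharp. Perturbations can therefore be designed through first order inequalities. This replaces the slab maxima of the α spline by path sums, and it shows that the loss from separability is unbounded already in two variables.

Three questions are left open: which norm between the two in Theorem 6.2 is the correct one, whether the perturbation can be computed in time nearly linear in the number of cells, and how it performs within branch and bound.

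## References

1. Adjiman, C.S., Dallwig, S., Floudas, C.A. and Neumaier, A. (1998), A global optimization method, αBB, for general twice-differentiable constrained NLPs – I. Theoretical advances, *Computers & Chemical Engineering* 22, 1137–1158.
2. Akrotirianakis, I.G. and Floudas, C.A. (2004), A new class of improved convex underestimators for twice continuously differentiable constrained NLPs, *Journal of Global Optimization* 30, 367–390.
3. Alberti, G. and Ambrosio, L. (1999), A geometrical approach to monotone functions in $\mathbb R^n$, *Mathematische Zeitschrift* 230, 259–316.
4. Asplund, E. (1970), A monotone convergence theorem for sequences of nonlinear mappings, *Proceedings of Symposia in Pure Mathematics* 18(1), 1–9.
5. Ball, J.M. (1977), Convexity conditions and existence theorems in nonlinear elasticity, *Archive for Rational Mechanics and Analysis* 63, 337–403.
6. Bedford, E. and Taylor, B.A. (1976), The Dirichlet problem for a complex Monge–Ampère equation, *Inventiones Mathematicae* 37, 1–44.
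7. Debrunner, H. and Flor, P. (1964), Ein Erweiterungssatz für monotone Mengen, *Archiv der Mathematik* 15, 445–447.
8. Evans, L.C. (1992), Periodic homogenisation of certain fully nonlinear partial differential equations, *Proceedings of the Royal Society of Edinburgh A* 120, 245–265.
9. Gounaris, C.E. and Floudas, C.A. (2008), Tight convex underestimators for $C^2$-continuous problems: II. Multivariate functions, *Journal of Global Optimization* 42, 69–89.
10. Hartman, P. (1959), On functions representable as a difference of convex functions, *Pacific Journal of Mathematics* 9, 707–713.
11. Maranas, C.D. and Floudas, C.A. (1994), Global minimum potential energy conformations of small molecules, *Journal of Global Optimization* 4, 135–170.
12. Martin, J.B. (2002), Linear growth for greedy lattice animals, *Stochastic Processes and their Applications* 98, 43–66.
13. Meyer, C.A. and Floudas, C.A. (2005), Convex underestimation of twice continuously differentiable functions by piecewise quadratic perturbation: spline αBB underestimators, *Journal of Global Optimization* 32, 221–258.
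14. Popovici, D. (2016), Sufficient bigness criterion for differences of two nef classes, *Mathematische Annalen* 364, 649–655.
15. Skjäl, A., Westerlund, T., Misener, R. and Floudas, C.A. (2012), A generalization of the classical αBB convex underestimation via diagonal and nondiagonal quadratic terms, *Journal of Optimization Theory and Applications* 154, 462–490.
16. Veselý, L. (1986), On the multiplicity points of monotone operators on separable Banach spaces, *Commentationes Mathematicae Universitatis Carolinae* 27, 551–570.
17. Xiao, J. (2015), Weak transcendental holomorphic Morse inequalities on compact Kähler manifolds, *Annales de l'Institut Fourier* 65, 1367–1379.
18. Zajíček, L. (1978), On the points of multiplicity of monotone operators, *Commentationes Mathematicae Universitatis Carolinae* 19, 179–189.
19. Zajíček, L. (1979), On the differentiation of convex functions in finite and infinite dimensional spaces, *Czechoslovak Mathematical Journal* 29, 340–348.
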